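# Iterative Algorithms With Less Than One Vector of Memory: The Exact Exponent of the Gain Over Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust control synthesis has identified the best certifiable convergence rates of linear time-invariant first-order algorithms when memory is unrestricted. We study the reduced-order problem. The algorithm acts on $\mathbb R^d$, may have arbitrary matrix coefficients, and has $d+r$ real states with $1\le r<d$. We show that one extra state is enough to beat the worst-case rate of optimally tuned gradient descent on smooth strongly convex functions, in every dimension and at every condition number $\kappa>1$. The algorithm rotates the gradient by a fixed orthogonal matrix and remembers $r$ partial derivatives. We also prove a lower bound with a matching exponent. On quadratics, for fixed $\kappa$ and $d/r\to\infty$, the best relative gain over gradient descent is $(3-2\sqrt2+o(1))^{d/r}$. On all smooth strongly convex functions, we determine the base of this exponential to within $O(\kappa^{-2})$.

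## 1 Introduction

Consider minimizing a function $f:\mathbb R^d\to\mathbb R$ using one gradient per iteration. A linear time-invariant (LTI) algorithm has the form

$$\xi_{k+1}=A\xi_k+B\nabla f(x_k),\qquad x_k=C\xi_k,\qquad \xi_k\in\mathbb R^{d+r}.\tag{1}$$

Here $r$ counts the real numbers stored in addition to one iterate. Gradient descent has $r=0$, and the usual momentum methods have $r=d$.

Fix $0<m<L$ and let $\kappa=L/m$. Let $\mathcal F$ be the class of $m$-strongly convex functions on $\mathbb R^d$ with $L$-Lipschitz gradient, and let $\mathcal Q\subset\mathcal F$ consist of the quadratics. The matrices in (1) may depend on $m,L,d,r$. The algorithm *has rate* $\rho\in(0,1)$ on a class if, started from $\xi_0=0$, it satisfies $\limsup_k\|x_k-x^\star\|^{1/k}\le\rho$ for every $f$ in the class, where $x^\star$ minimizes $f$.

Optimally tuned gradient descent has rate $\sigma=\frac{L-m}{L+m}$ on both classes. We compare other rates to it through the *speedup*

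$$\gamma=\frac{1-\rho^2}{1-\sigma^2}.$$

When both rates are near one, $\gamma$ is approximately the factor saved in the number of iterations. The triple momentum method [14] has rate $1-1/\sqrt\kappa$ on $\mathcal F$, so its speedup is at least $\sqrt\kappa/4$.

Lessard and Seiler [6] combined integral quadratic constraints (IQCs) [5] with controller synthesis to search over algorithms of any finite order. They showed that the sector IQC certifies no rate below $\sigma$, and found numerically that the off-by-one IQC leads to the triple momentum rate. Scherer and Ebenbauer [11] extended the synthesis to Zames–Falb multipliers. Drori and Taylor [2] proved the corresponding oracle lower bound when the dimension grows with the number of iterations.

Two simplifications in [6] motivate the present work. The algorithm is taken to be $d$ copies of a scalar system, so memory comes in multiples of $d$. In addition, the order is taken large enough that the rank constraint in the synthesis conditions disappears. With fewer than $2d$ states, the first simplification leaves only gradient descent. We ask what is possible when both are removed.

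Earlier bounds on memory mostly count whole vectors. Arjevani, Shalev-Shwartz and Shamir [1] treat recursions on $p$ past iterates with simultaneously triangularizable coefficients. Vernimmen et al. [15] compute the number of vectors needed to implement a given method. Synthesis with full matrices appears in [7], and structural lower bounds on controller order appear in [8]. Storing part of a momentum vector is of interest in machine learning [16], although the adaptive schemes used there are not of the form (1). To our knowledge, the optimal rate for $0<r<d$ has not been characterized.

**Main contributions.** The first result limits every algorithm with fewer than $2d$ states.

**Theorem 1.** *Suppose (1) has rate $\rho$ on $\mathcal Q$, with $1\le r<d$ and $\kappa\ge\kappa_0>1$. Then*

$$\gamma\le\min\Big\{24,\ 1+C_\star(\sqrt2-1)^{2d/r}\Big\},$$

*where $C_\star$ depends only on $\kappa_0$. If instead $r=0$, then $\gamma\le1$.*

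The second result shows that the exponent cannot be improved. It uses the iteration

$$x_{k+1}=x_k-\frac{2\sqrt\gamma}{L+m}\,O\Big(\nabla f(x_k)+\beta\rho^2P\,\nabla f(x_{k-1})\Big),\tag{2}$$

where $O$ is orthogonal, $\beta>0$, and $P$ projects onto $r$ coordinates. This algorithm has $d+r$ states. Define

$$\theta(\kappa)=\frac{\sqrt2-\sqrt{1+\kappa^{-2}}}{\sqrt{1-\kappa^{-2}}}=\sqrt2-1-O(\kappa^{-2}).$$

**Theorem 2.** *Let $\kappa_0>1$ and $0<\theta<\sqrt2-1$. There is $c_\star>0$, depending only on $\theta$ and $\kappa_0$, such that for all $\kappa\ge\kappa_0$ and $1\le r\le d$, some algorithm (2) has a rate $\rho$ on $\mathcal Q$ with*

$$\gamma=1+c_\star\theta^{2d/r}.$$

*If $\theta<\theta(\kappa_0)$, the same holds on $\mathcal F$. In both cases $\|x_k-x^\star\|=O(\rho^k)$ from every initial state.*

Let $\gamma_{\mathcal Q}$ and $\gamma_{\mathcal F}$ be the suprema of the speedup over algorithms with $d+r$ states. For fixed $\kappa>1$, the two theorems give

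$$\lim_{d/r\to\infty}(\gamma_{\mathcal Q}-1)^{r/d}=3-2\sqrt2 .$$

They also show that every limit point of $(\gamma_{\mathcal F}-1)^{r/d}$ lies in $[\theta(\kappa)^2,\,3-2\sqrt2]$. At $\kappa=10$, this interval is contained in $[0.169,0.172]$.

Section 2 collects the tools, and Section 3 describes the structure forced by a small state dimension. Section 4 proves Theorem 1. Sections 5 and 6 prove Theorem 2 for $\mathcal Q$ and $\mathcal F$, respectively. Section 7 lists what remains open.

## 2 Preliminaries

**Notation.** Norms are Euclidean or spectral, $\operatorname{spr}$ is the spectral radius, and $\mathcal V_{\mathbb C}$ is the complexification of a real subspace $\mathcal V$. A scalar added to a matrix is a multiple of the identity. If $U$ is real with orthonormal columns, we write $X_U=U^\top XU$. After rescaling $f$, we assume throughout that

$$m=1-\sigma,\qquad L=1+\sigma .$$

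We also set $\sigma_0=\frac{\kappa_0-1}{\kappa_0+1}$.

**Matrix tools.** The first tool is Krein's extension theorem.

**Lemma 3** ([10, §125]). *Let $\mathcal X\subset\mathbb R^d$ be a subspace. Let $\Delta:\mathcal X\to\mathbb R^d$ be linear with norm at most $\sigma$, and suppose $y^\top\Delta x=x^\top\Delta y$ for $x,y\in\mathcal X$. Then $\Delta$ extends to a real symmetric matrix of norm at most $\sigma$.*

The second is a spectral Schwarz lemma; see [9].

**Lemma 4.** *If $F$ is an analytic $p\times p$ matrix function on the unit disc with $F(0)=0$ and $\operatorname{spr}F\le1$, then $\operatorname{spr}F'(0)\le1$.*

Indeed, Cauchy's estimate for $\operatorname{tr}F^j$ gives $|\operatorname{tr}F'(0)^j|\le p$ for all $j\ge1$.

The third is the Kantorovich inequality. If $X$ is Hermitian with spectrum in $[a,qa]$, where $a>0$, then

$$y^*Xy\ge\frac{2\sqrt q}{1+q}\,\|y\|\,\|Xy\|.\tag{3}$$

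It follows by expanding $y^*(X-a)(qa-X)y\ge0$.

**The weighted off-by-one IQC.** For nonquadratic functions we use the same constraint as [6].

**Lemma 5** ([5, Lemma 10]). *Let $f\in\mathcal F$ and $0<\rho\le1$. For any sequence $(x_k)$, set $u_k=\nabla f(x_k)-m(x_k-x^\star)$, $v_k=L(x_k-x^\star)-\nabla f(x_k)$ and $v_{-1}=0$. Then*

$$\sum_{k=0}^n\rho^{-2k}u_k^\top(v_k-\rho^2v_{k-1})\ge0\qquad\text{for all }n\ge0 .$$

## 3 Algorithms as multivariable control systems

Theorem 1 is immediate if $\rho\ge\sigma$. In this section and the next, we therefore assume that (1) has rate $\rho<\sigma$ on $\mathcal Q$ and that $0\le r<d$. In particular, $\gamma>1$.

Call a real symmetric matrix $H$ *admissible* if its spectrum lies in $[m,L]$. Define

$$K(z)=-(z-1)C(z-A)^{-1}B,\qquad D=K(\infty),\qquad \Phi_H(z)=\big(z-1+K(z)H\big)^{-1}.$$

**Lemma 6.** *For every admissible $H$, the function $\Phi_H$ is analytic in $|z|>\rho$. There is a subspace $\mathcal V\subset\mathbb R^d$ of codimension at most $r$ such that $K(z)g\equiv Dg$ for all $g\in\mathcal V$.*

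*Proof.* When $\nabla f(x)=H(x-x^\star)$, the $z$-transform of $x_k-x^\star$ is $-z\Phi_H(z)x^\star$. It converges in $|z|>\rho$ for every $x^\star$, which proves the first claim.

Removing unobservable states changes neither $K$ nor the iterates, so assume $(C,A)$ is observable. Then $\xi_k$ is a fixed linear function of finitely many consecutive iterates and gradients. It therefore converges, and its limit satisfies $A\xi^\star=\xi^\star$ and $C\xi^\star=x^\star$. Since $x^\star$ is arbitrary, $\dim\ker(A-I)\ge d$.

Take $\mathcal V=\{g:Bg\in\ker(A-I)\}$, which has codimension at most $r$. On this subspace $K(z)g=-CBg=Dg$. ∎

On $\mathcal V$ the algorithm is thus memoryless, with matrix stepsize $D$. We bound this stepsize using Tannenbaum's conformal map for the gain margin problem [12], which was applied to optimization algorithms in [13, 17].

**Lemma 7.** *We have $\gamma<24$, $\|D\|\le5$, and $\|Dg\|\ge\|g\|/5$ for $g\in\mathcal V$.*

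*Proof.* Write $\Phi=\Phi_{mI}$ and $D'=m\Phi(1)$. Applying $\Phi(z)(z-1+mK(z))=I$ to $g\in\mathcal V$ and setting $z=1$ gives $D'Dg=g$.

Each function $\Phi_HK=(I-(z-1)\Phi_H)H^{-1}$ is analytic in $|z|>\rho$, including at infinity. Hence so is

$$N=I+(L-m)\Phi K=\kappa-(\kappa-1)(z-1)\Phi .$$

Its expansions at infinity and at one are

$$N=I+\frac{2\sigma}{z}D+\cdots,\qquad \frac N\kappa=I-\frac{2\sigma(z-1)}{1-\sigma^2}D'+\cdots .$$

Let $U$ have orthonormal columns, let $t\in[0,1]$, and put $H=m+t(L-m)UU^\top$. Then $I+t(N-I)UU^\top=\Phi\Phi_H^{-1}$ has the analytic inverse $(z-1)\Phi_H+m\Phi_HK$. So $\det(I+t(N_U-I))\ne0$ for every such $t$. Consequently $N_U(z)$ has no eigenvalue in $(-\infty,0]$ when $|z|>\rho$.

The function $\psi(w)=\frac{\sqrt w-1}{\sqrt w+1}$ maps $\mathbb C\setminus(-\infty,0]$ into the unit disc, with $\psi(1)=0$ and $\psi'(1)=\frac14$. Both $\rho/z$ and $\rho(z-1)/(z-\rho^2)$ map $\{|z|>\rho\}\cup\{\infty\}$ onto the unit disc. Apply Lemma 4 to $\psi(N_U)$ in the first coordinate and to $\psi(N_U/\kappa)$ in the second. This yields

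$$\operatorname{spr}D_U\le\frac{2\rho}\sigma\le2,\qquad \operatorname{spr}D'_U\le\frac{2\rho}{\sigma\gamma}\le\frac2\gamma .$$

Now suppose a real matrix $X$ satisfies $\operatorname{spr}X_U\le1$ for all $U$. Split it as $X=S+J$, with $S$ symmetric and $J$ skew-symmetric. One-column matrices $U$ give $\|S\|\le1$. If $J\ne0$, let $U$ span an invariant plane of $J$ on which its norm is attained. Then

$$1\ge\det X_U=\det S_U+\|J\|^2\ge\|J\|^2-1,$$

so $\|X\|\le1+\sqrt2$.

It follows that $\|D\|\le2(1+\sqrt2)$ and $\|D'\|\le2(1+\sqrt2)/\gamma$. Since $D'Dg=g$ on $\mathcal V\ne\{0\}$, we obtain $\gamma\le4(1+\sqrt2)^2<24$ and the two norm bounds. ∎

## 4 Bounds for quadratic functions

Let $R=D-I$ be the deviation from the optimal gradient stepsize, so $\|R\|\le6$. We will find a direction in $\mathcal V$ along which $R$ is exponentially small, and show that this limits $\gamma$. All constants in this section, including those in $O(\cdot)$, depend only on $\sigma_0$.

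**Nearly invariant subspaces.** The next lemma constructs the difficult quadratics.

**Lemma 8.** *Let the columns of $U$ be an orthonormal basis of a nonzero subspace of $\mathcal V$, and put $E=DU-UD_U$. Suppose $D_U$ is invertible and $\|ED_U^{-1}\|\le\tau\le\sigma/2$. Then $\gamma\le1+\tau^2$, and each eigenvalue $\nu$ of $D_U$ satisfies*

$$|\nu-1|\le\tau,\qquad \big||\nu|^2-1\big|\le3\tau^2/\sigma .$$

*Proof.* Let $s=(\sigma^2-(1-\sigma^2)\tau^2)^{1/2}\in[\sigma/2,\sigma]$ and $\lambda_\pm=1\pm s$. On the range of $DU$, define

$$\Delta_\pm(DUa)=\pm s\,UD_Ua-Ea .$$

Since $U^\top E=0$, the associated bilinear form has the symmetric matrix $\pm sD_U^\top D_U-E^\top E$. The bound $\|Ea\|\le\tau\|D_Ua\|$ gives

$$s^2\|D_Ua\|^2+\|Ea\|^2\le\sigma^2\big(\|D_Ua\|^2+\|Ea\|^2\big),$$

so $\|\Delta_\pm\|\le\sigma$. By Lemma 3, there are admissible matrices $H_\pm=I+\Delta_\pm$ with $H_\pm DU=\lambda_\pm UD_U$.

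Let $D_Ua=\nu a$ with $a\ne0$, and set $x=DUa\ne0$. Then $H_\pm x=\lambda_\pm\nu Ua\in\mathcal V_{\mathbb C}$, so $K(z)H_\pm x=\lambda_\pm\nu x$. Thus $\Phi_{H_\pm}$ has a pole at $1-\lambda_\pm\nu$. Lemma 6 gives $|1-\lambda_\pm\nu|\le\rho$.

Set $b=\gamma/(1+\tau^2)$, so that $1-\rho^2=b\lambda_+\lambda_-$. The two inequalities become $b\lambda_\mp+\lambda_\pm|\nu|^2\le2\operatorname{Re}\nu$. Together they read

$$|\nu-1|^2+s\big||\nu|^2-b\big|\le1-b .$$

Hence $b\le1$. Also $1-b\le\tau^2$ because $\gamma>1$. All three claims follow. ∎

If $r=0$, taking $U=I$ and $\tau=0$ contradicts $\gamma>1$. This settles that case, and we assume $r\ge1$ from now on.

We record two consequences of Lemma 8. First,

$$\|E\|\le\eta\le\sigma_0/12\quad\Longrightarrow\quad\operatorname{spr}R_U\le6\eta .\tag{4}$$

Indeed, Lemma 7 gives $\|D_Ua\|^2\ge(\frac1{25}-\frac1{144})\|a\|^2\ge\frac1{36}\|a\|^2$, so we may take $\tau=6\eta$.

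Second, with $C_0=400/\sigma_0^2$, every $g\in\mathcal V$ satisfies

$$(\gamma-1)\|g\|^2\le C_0\|Rg\|^2,\qquad |g^\top Rg|\le C_0\|Rg\|^2 .\tag{5}$$

To see this, let $\|g\|=1$. If $\|Rg\|\le\sigma_0/4$, use Lemma 8 with $U=g$ and $\tau=2\|Rg\|$. Here $\nu\ge3/4$, so $|g^\top Rg|=|\nu-1|\le|\nu^2-1|$. If $\|Rg\|>\sigma_0/4$, use $\gamma<24$ and $|g^\top Rg|\le\|Rg\|$. In particular, (5) shows that $R$ is injective on $\mathcal V$.

**Large deviations from the gradient stepsize.** The next two lemmas show that $R$ is small except in $O(r)$ directions.

**Lemma 9.** *There is a constant $\varepsilon>0$ such that $\|Rg-\mu g\|\ge\varepsilon|\mu|\|g\|$ for all $g\in\mathcal V_{\mathbb C}$ and $\mu\in\mathbb C$.*

*Proof.* Take $\delta=\sigma_0/1000$ and $\varepsilon=\delta^2/10$, and suppose the inequality fails. Then $0<|\mu|\le12$. After multiplying $g$ by a complex scalar, write $g=a+ib$ with $a,b\in\mathcal V$ orthogonal, $\|a\|=1$ and $s=\|b\|\le1$. With $\mu=p+iq$, we have

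$$Ra=pa-qb+e_1,\qquad Rb=qa+pb+e_2,\qquad \|e_1\|^2+\|e_2\|^2\le2\varepsilon^2|\mu|^2 .$$

Suppose $s\le\delta$. Choose the sign so that $|p\pm q|\ge|\mu|$, and set $x=a\pm b$. Then $\|x\|\ge1$ and

$$\|Rx-(p\pm q)x\|=\|-2qb+e_1\pm e_2\|\le\eta:=4\delta|\mu| .$$

Applying (4) to $U=x/\|x\|$ gives $|\mu|\le7\eta=28\delta|\mu|$, a contradiction.

Suppose $s>\delta$. For $U=[a,\ b/s]$ we have $RU=UM+E_0$, where

$$M=\begin{bmatrix}p&q/s\\-qs&p\end{bmatrix},\qquad \|E_0\|\le\eta:=\delta|\mu|/5 .$$

Here $\det M=|\mu|^2$ and $\|M\|\le|\mu|/\delta$. By (4), $|\det R_U|\le36\eta^2$. Since $\|R_U-M\|\le\eta$,

$$|\mu|^2\le36\eta^2+2\|M\|\eta+\eta^2\le\Big(\tfrac{37}{25}\delta^2+\tfrac25\Big)|\mu|^2,$$

which is again impossible. ∎

**Lemma 10.** *For every $\eta>0$ there is an integer $k_0$, depending only on $\eta$ and $\sigma_0$, such that $\|Rg\|\le\eta\|g\|$ on a subspace of $\mathbb R^d$ of codimension at most $k_0r$.*

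*Proof.* Fix an integer $h$ with $\varepsilon^2(1+\varepsilon^2)^{h-1}\ge4$, and let $k_0=nh$ with $n\ge2$ to be chosen. The vectors $g$ with $R^lg\in\mathcal V$ for $0\le l<k_0$ form a subspace of codimension at most $k_0r$. Take a nonzero such $g$, and set $a_l=\|R^lg\|$. These numbers are positive for $l\le k_0$.

Let $h\le i\le k_0-h$ and $1\le j\le h$. Apply Lemma 9 to $\sum_{l=i-j}^{i+j-1}\mu^{-l}R^lg$, whose image under $R-\mu$ telescopes. Square the inequality and average over the argument of $\mu$. With $w_l=a_l^2|\mu|^{-2l}$, this gives

$$w_{i-j}+w_{i+j}\ge\varepsilon^2\sum_{|l-i|<j}w_l .$$

The sum on the right therefore grows by a factor of at least $1+\varepsilon^2$ each time $j$ increases. Hence $w_{i-h}+w_{i+h}\ge4w_i$. Choosing $|\mu|$ so that $w_{i-h}=w_{i+h}$, we obtain $a_{i-h}a_{i+h}\ge2a_i^2$.

Thus the ratios $a_{(j+1)h}/a_{jh}$, for $0\le j<n$, at least double at each step. The last one is at most $6^h$, so $a_h/a_0\le6^h2^{1-n}$.

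To pass from $a_h$ to $a_1$, we use an inequality of the type in [4]. Polarizing the second bound in (5) gives

$$|x^\top Ry+y^\top Rx|\le2C_0\|Rx\|\|Ry\|\qquad(x,y\in\mathcal V).$$

With $x=R^lg$ and $y=R^{l+1}g$, it follows that $a_{l+1}^2\le C_1a_la_{l+2}$ for $l\le k_0-2$, where $C_1=1+12C_0$. Consequently

$$(a_1/a_0)^h\le C_1^{h^2}a_h/a_0\le C_1^{h^2}6^h2^{1-n}.$$

This is at most $\eta^h$ for large enough $n$. ∎

**Small deviations.** Let $\mathcal W=R\mathcal V$, which has codimension at most $r$, and let $\Pi$ be the orthogonal projector onto $\mathcal W$. Let $T$ be the inverse of $R|_{\mathcal V}$ on $\mathcal W$, extended by zero on $\mathcal W^\perp$. By (5), the symmetric matrix $\frac12(\Pi T+T^\top\Pi)$ has norm at most $C_0$. Define the real skew-symmetric matrix

$$Z=T-T^\top-\tfrac12\Pi(T-T^\top)\Pi .$$

For $w\in\mathcal W_{\mathbb C}$ we have $Tw-Zw=\frac12(\Pi T+T^\top\Pi)w$, and hence

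$$\|Tw-Zw\|\le C_0\|w\|.\tag{6}$$

The eigenvalues of $Z$ are imaginary. The next lemma shows that the large ones are spread out geometrically. Let $q_\star=(1+\sqrt2)^2$.

**Lemma 11.** *There is a constant $C_2\ge C_0$ with the following property. If $s\ge C_2$, $1\le q\le q_\star$, and $Z$ has more than $r$ eigenvalues $i\lambda$ with $\lambda\in[s,qs]$, counted with multiplicity, then $qs\ge q_\star s-C_2$.*

*Proof.* Let $\mathcal E\subset\mathbb C^d$ be the corresponding spectral subspace. It is orthogonal to its complex conjugate. Writing $[x]=[\operatorname{Re}x,\ \operatorname{Im}x]$, we deduce that $[x]^\top[x]=\frac12\|x\|^2I_2$ for $x\in\mathcal E$, and that $[x]^\top[x']=0$ for orthogonal $x,x'\in\mathcal E$.

Since $\dim\mathcal E>r$, there is a nonzero $w\in\mathcal E\cap\mathcal W_{\mathbb C}$. Scale it so that $y=Zw$ has norm $\sqrt2$. Write $w=\mu y+e$, with $e\in\mathcal E$ orthogonal to $y$. Applying (3) to $iZ^{-1}$ on $\mathcal E$ gives

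$$0<|\mu|\le\frac1s,\qquad \|[e]\|\le\ell(q)|\mu|,\qquad\text{where }\ \ell(q)=\frac{q-1}{2\sqrt q}\le\ell(q_\star)=1 .$$

Set $g=Tw\in\mathcal V_{\mathbb C}$. By (6), $g=y+O(|\mu|)$. Moreover, $R[g]=[w]=[y]M+[e]$, where $M$ is $|\mu|$ times a $2\times2$ orthogonal matrix.

For $s$ larger than a constant, we may define

$$U=[g]\big([g]^\top[g]\big)^{-1/2}=[y]+O(|\mu|).$$

Then $RU=UM+[e]+O(|\mu|^2)$ and $U^\top[e]=O(|\mu|^2)$. In the notation of Lemma 8, this means

$$D_U=I+M+O(|\mu|^2),\qquad \|ED_U^{-1}\|\le\ell(q)|\mu|+O(|\mu|^2).$$

Every eigenvalue $\nu$ of $D_U$ satisfies $|\nu-1|\ge|\mu|-O(|\mu|^2)$. For $s$ larger than a constant, Lemma 8 applies and gives $1\le\ell(q)+O(1/s)$. Since $\ell'\ge1/10$ on $[1,q_\star]$, we conclude that $q_\star-q=O(1/s)$. ∎

*Proof of Theorem 1.* Only the exponential bound remains. Let $s_j=C_2+q_\star^j$ for $j\ge0$. Then $s_j<s_{j+1}<q_\star s_j-C_2$. By Lemma 11 and conjugate symmetry, at most $2r$ eigenvalues of $Z$ have modulus in $[s_j,s_{j+1}]$.

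Let $\mathcal L$ be the real invariant subspace of $Z$ for the eigenvalues of modulus at most $s_0$. The space $T(\mathcal L\cap\mathcal W)$ has dimension at least $\dim\mathcal L-r$. By (6), its elements satisfy $\|Rg\|\ge\|g\|/(s_0+C_0)$. Apply Lemma 10 with $\eta=\frac1{2(s_0+C_0)}$. The subspace it provides meets $T(\mathcal L\cap\mathcal W)$ only at zero, so $\dim\mathcal L\le(k_0+1)r$.

Thus at most $(k_0+1+2j)r$ eigenvalues have modulus at most $s_j$. If $(k_0+2+2j)r<d$, the real invariant subspace for the remaining eigenvalues contains a nonzero $w\in\mathcal W$. For $g=Tw$, inequality (6) gives

$$\|g\|\ge(s_j-C_0)\|w\|\ge q_\star^j\|Rg\| .$$

By (5), $\gamma-1\le C_0q_\star^{-2j}$. The largest allowed $j$ satisfies $2j\ge d/r-k_0-4$. If no $j\ge0$ is allowed, then $d/r\le k_0+2$ and we use $\gamma<24$. In either case

$$\gamma-1\le C_0\,q_\star^{k_0+4}\,q_\star^{-d/r},$$

and $q_\star^{-1}=(\sqrt2-1)^2$. ∎

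**Discussion.** To first order, Lemma 8 says that a fast algorithm must tilt each plane in $\mathcal V$ at least as much as it rotates that plane within itself. This permits only $r$ rotation angles in each interval of ratio slightly below $q_\star$. It suggests using a rotation whose angles form $r$ geometric progressions, which we do next.

## 5 Rotated gradient descent

**The rotation.** Fix $0<\theta<1$ and $0<\beta\le\sigma_0^2/50$. Divide the coordinates into $r$ nonempty blocks of size at most $\lceil d/r\rceil$. Within each block, with basis $e_1,e_2,\dots$, define

$$Se_j=\beta\theta^je_{j+1},\qquad \Gamma e_j=\beta\theta^{j-1}e_j,$$

where $S$ sends the last basis vector to zero. Let $P$ project onto the first coordinate of every block, and set

$$J=S-S^\top,\qquad O=(I+J)(I-J)^{-1},\qquad \chi=\frac{2\theta}{1+\theta^2}.$$

The matrix $O$ is orthogonal, with $\|J\|\le2\beta$ and $\|O-I\|\le4\beta$. The choice of geometric weights is suggested by the Jacobi matrices of the $q^{-1}$-Hermite polynomials [3].

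**Lemma 12.** *For a unit vector $g\in\mathbb C^d$, let $y=\|Og-g\|$, $p=\|Pg\|$ and $Y=(1+\beta)y+2\beta p$. Then*

$$\operatorname{Re}g^*Og=1-\tfrac12y^2,\qquad |\operatorname{Im}g^*Og|\le\chi Y,\qquad Y>(1-\theta)\beta\theta^{d/r}.$$

*Proof.* The first identity holds because $O$ is orthogonal. Write $g=(I-J)w$. Then $\frac12\le\|w\|\le1$, $y=2\|Jw\|$, and $\operatorname{Im}g^*Og=2\operatorname{Im}w^*Jw$. Since $\|Pw\|\le p+y/2$, we have

$$\|Jw\|+\beta\|Pw\|\le Y/2 .\tag{7}$$

By construction,

$$\|Sw\|\le\theta\|\Gamma w\|,\qquad \|S^\top w\|^2=\|\Gamma w\|^2-\beta^2\|Pw\|^2 .\tag{8}$$

Let $J'=\theta^{-1}S-\theta S^\top$. The cross terms in $\|J'w\|^2$ and $\|Jw\|^2$ agree, so (8) gives

$$\|J'w\|^2-\|Jw\|^2=(\theta^{-2}-1)\|Sw\|^2-(1-\theta^2)\|S^\top w\|^2\le\beta^2\|Pw\|^2 .$$

By (7), $\|J'w\|\le Y/2$. Since $\operatorname{Im}w^*Jw=\chi\operatorname{Im}w^*J'w$, the second claim follows.

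Finally, (8) gives $\|\Gamma w\|\le\beta\|Pw\|+\|Jw\|+\theta\|\Gamma w\|$. Hence $Y\ge2(1-\theta)\|\Gamma w\|\ge(1-\theta)\beta\theta^{\lceil d/r\rceil-1}$, which implies the third claim. ∎

**Parameter choice.** We treat both function classes together by introducing a parameter $\omega$. Set $\omega=1$ for $\mathcal Q$ and $\omega=\sigma$ for $\mathcal F$. Define

$$\delta(\beta,\sigma)=\left(\frac{(1+\beta)^2}{\frac12-\beta/\sigma^2}+\frac{16\beta}{\sigma^2}\right)^{-1}-\frac{(1+\omega)^2\chi^2}{4(\omega-24\beta)} .$$

For either choice of $\omega$, this is nondecreasing in $\sigma\in[\sigma_0,1)$. Its limit as $\beta\to0$ is positive exactly when $\chi^2<2\omega/(1+\omega)^2$.

For $\omega=1$, that condition is $\theta<\sqrt2-1$. For $\omega=\sigma_0$, it is $\chi^2<(1-\kappa_0^{-2})/2$, or equivalently $\theta<\theta(\kappa_0)$. Under the respective hypotheses of Theorem 2, we can therefore fix $\beta$, depending only on $\theta$ and $\kappa_0$, with $\delta_0=\delta(\beta,\sigma_0)>0$. Set

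$$c_\star=\delta_0(1-\theta)^2\beta^2,\qquad \gamma=1+c_\star\theta^{2d/r},\qquad \rho^2=1-\gamma(1-\sigma^2).$$

Then $\gamma-1\le\beta^2$, so $\sigma^2/2\le\rho^2<\sigma^2$. Algorithm (2) corresponds to

$$K(z)=\sqrt\gamma\,O\Lambda(z),\qquad \Lambda(z)=I+\beta\rho^2z^{-1}P .$$

**Lemma 13.** *Let $|z|=\rho$, and write $1-z=|1-z|e^{i\varphi}$ with $|\varphi|<\pi/2$. For nonzero $g\in\mathbb C^d$, set $\hat u=(z-1+mK(z))g$ and $\hat v=(z-1+LK(z))g$. Then*

$$\operatorname{Re}\Big[\Big(\cos\varphi-i\frac\omega\sigma\sin\varphi\Big)\hat u^*\hat v\Big]>0 .\tag{9}$$

*Proof.* Assume $\|g\|=1$ and use the notation of Lemma 12. Put $c=\cos\varphi$, $t=\sin\varphi$ and $s=c-|1-z|$. Since $|z|=\rho$,

$$s^2=\rho^2-t^2,\qquad \frac{1-\rho^2}{|1-z|}=c+s>0,\qquad z=cs+t^2-it(c-s),\qquad \Lambda=I+\beta\bar zP .$$

Let $G$ be the left side of (9) divided by $2|1-z|$. Expanding and using $mL\gamma=1-\rho^2$ gives

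$$G=c^2+\tfrac12c(c+s)\big(\|\Lambda g\|^2-1\big)-\sqrt\gamma\operatorname{Re}\big[\zeta\,g^*O\Lambda g\big],$$

where $\zeta=(c-it)(c-i\omega t)$ and $|\zeta|\le1$.

Replacing $\sqrt\gamma$ by $1$ changes $G$ by at most $(\sqrt\gamma-1)(1+\beta)\le\gamma-1$. We also have

$$\|\Lambda g\|^2-1\ge2\beta p^2\operatorname{Re}z,\qquad \big|g^*O\Lambda g-g^*Og-\beta\bar zp^2\big|\le\beta yp .$$

The second bound uses $|g^*(O-I)Pg|\le yp$. Therefore

$$G\ge\big(c^2-\operatorname{Re}[\zeta g^*Og]\big)+\beta p^2\big(c(c+s)\operatorname{Re}z-\operatorname{Re}[\zeta\bar z]\big)-\beta yp-(\gamma-1).$$

Since $\zeta=c^2-\omega t^2-i(1+\omega)ct$, Lemma 12 bounds the first bracket below by

$$\omega t^2+\tfrac12(1-2t^2)y^2-(1+\omega)\chi|t|Y .$$

The second bracket equals

$$c^2s^2+\omega t^4+(1+\omega)t^2(2cs-c^2),$$

which is at least $\rho^2-8t^2$.

Now use $y^2\le16\beta$, $p\le1$, $\rho^2\ge\sigma^2/2$, and $yp\le y^2/\sigma^2+\sigma^2p^2/4$. We obtain

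$$G\ge\Big[(\omega-24\beta)t^2-(1+\omega)\chi|t|Y\Big]+\Big[\Big(\frac12-\frac\beta{\sigma^2}\Big)y^2+\frac{\beta\sigma^2}4p^2\Big]-(\gamma-1).$$

Minimize the first bracket over $|t|$. Bound the second by applying the Cauchy–Schwarz inequality to $Y=(1+\beta)y+2\beta p$. The result is

$$G\ge\delta(\beta,\sigma)Y^2-c_\star\theta^{2d/r},$$

which is positive by Lemma 12. ∎

*Proof of Theorem 2 for $\mathcal Q$.* Let $A_H$ be the closed-loop state matrix of (2) on a quadratic with admissible Hessian $H$. A nonzero $z$ is an eigenvalue of $A_H$ exactly when $z-1+K(z)H$ is singular.

For $|z|\ge\rho$ we have

$$\|K(z)-I\|\le(\sqrt\gamma-1)+4\beta+\sqrt\gamma\,\beta\le7\beta<\rho .$$

Hence $\operatorname{spr}A_I<\rho$.

Suppose $(z-1+K(z)H)x=0$ with $|z|=\rho$ and $x\ne0$. Taking $g=Hx$ in Lemma 13 gives

$$\hat u^*\hat v=|z-1|^2\,x^*(H-m)(H-L)x\le0,$$

which contradicts (9). So no $A_H$ has an eigenvalue on the circle $|z|=\rho$. The admissible matrices form a convex set containing $I$. By continuity, $\operatorname{spr}A_H<\rho$ for all of them. ∎

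**Discussion.** The stepsize in (2) exceeds $2/(L+m)$, which would slow gradient descent down. Only $r$ coordinates have memory to compensate for it. The rotation passes the effect of that memory along each block, losing a factor $\theta^2$ in the gain per coordinate.

## 6 Certification for strongly convex functions

*Proof of Theorem 2 for $\mathcal F$.* Take $\omega=\sigma$. The preceding proof is valid for this choice too, so $\operatorname{spr}A_{mI}<\rho$.

Fix $f\in\mathcal F$ and an initial state, and let $u_k,v_k$ be as in Lemma 5. In coordinates centered at its equilibrium, algorithm (2) is a linear system with state matrix $A_{mI}$ and input $u$. Its transfer function from $u$ to $-v$ is

$$N(z)=(z-1+LK(z))(z-1+mK(z))^{-1}.$$

On $|z|=\rho$ we have $1-\rho^2/z=|1-z|e^{-i\varphi}$ and $\hat v=N\hat u$. The map $g\mapsto\hat u$ is invertible there. By Lemma 13 and compactness, there is $\epsilon>0$ such that

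$$\operatorname{Re}\big[\hat u^*(1-\rho^2/z)N(z)\hat u\big]\ge\epsilon\|\hat u\|^2\qquad(|z|=\rho,\ \hat u\in\mathbb C^d).\tag{10}$$

Set $\tilde u_k=\rho^{-k}u_k$. Then

$$\rho^{-k}(v_k-\rho^2v_{k-1})=-(\mathcal N\tilde u)_k+h_k ,$$

where $\mathcal N$ is the stable causal system with transfer function $(1-\rho/z)N(\rho z)$. The free response $h$ belongs to $\ell^2$ because $\operatorname{spr}A_{mI}<\rho$.

Apply Parseval's identity and (10) to $\tilde u$ truncated at time $n$. By causality and Lemma 5,

$$\epsilon\sum_{k=0}^n\|\tilde u_k\|^2\le\sum_{k=0}^n\tilde u_k^\top(\mathcal N\tilde u)_k\le\sum_{k=0}^n\tilde u_k^\top h_k .$$

Thus $\|\tilde u\|_{\ell^2}\le\|h\|_{\ell^2}/\epsilon$. The state multiplied by $\rho^{-k}$ obeys a stable linear recursion driven by $\tilde u$, so it is bounded. Therefore $\|x_k-x^\star\|=O(\rho^k)$. ∎

## 7 Concluding remarks

Restricting to scalar coefficients loses performance when an LTI algorithm has between $d+1$ and $2d-1$ states. One stored partial derivative and a fixed rotation already beat gradient descent, and the off-by-one IQC certifies the improvement. The gain decays exponentially in $d/r$, with exact base $3-2\sqrt2$ on quadratics. We have not optimized the constants, and (2) is intended to show that the bound is sharp rather than to serve as a practical method.

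Three questions remain open. We have not determined the exact base on $\mathcal F$ at finite $\kappa$, whether Theorem 2 holds on $\mathcal Q$ at $\theta=\sqrt2-1$, or the best constant in place of $24$. Time invariance cannot be dropped from Theorem 1, since Chebyshev stepsizes accelerate gradient descent on quadratics without storing any past iterate or gradient [18].
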